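\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[mathscr]{eucal}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathscr{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cn}{\mathcal{C}_n}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}

\title[A Short Proof of the Quantum Sphere-Packing Bound]{A Short Proof of the Quantum Sphere-Packing Bound with Polynomial Prefactor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a classical-quantum channel with a finite input alphabet and finite-dimensional output, and a rate $R$ strictly between its order-zero R\'enyi capacity and its capacity. Cheng, Hsieh, and Tomamichel proved that sufficiently long constant composition codes obey the sphere-packing bound with a prefactor of order $n^{-\frac12(1+|\Esp'(R)|+\gamma)}$ for every $\gamma>0$, with constants that do not depend on the composition. We give a short proof of this theorem in full. Most of the original argument is a saddle-point and continuity analysis, which makes the constants uniform over compositions. We replace it by two pointwise inequalities for a tilted Nussbaum-Szko{\l}a distribution. Beyond elementary convexity and matrix analysis, only the Berry-Esseen theorem is used. The polynomial prefactor for general codes follows as well, with an explicit degree.
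\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

At rates below the capacity of a memoryless channel, good codes have error probabilities that vanish exponentially in the blocklength $n$. The \emph{sphere-packing bound} limits the speed of this decay. It says that codes of rate $R$ have error probability at least $f(n)\,\e^{-n\Esp(R)}$, where $\Esp$ is the \emph{sphere-packing exponent} and the \emph{prefactor} $f(n)$ is subexponential.

For classical channels, the bound goes back to Fano \cite{Fan61} and to Shannon, Gallager, and Berlekamp \cite{SGB67}. Altu\u{g} and Wagner \cite{AW14} showed that, for constant composition codes and any $\gamma>0$, one may take
\begin{equation}\label{eq:prefactor}
f(n)=A\,n^{-\frac12\left(1+|\Esp'(R)|+\gamma\right)}.
\end{equation}
Nakibo\u{g}lu \cite[Theorem~5.1]{Nak20} later gave a simple derivation of a classical bound of this kind for each given composition, with no $\gamma$. Its constant, and the blocklength from which it applies, involve two moments that depend on the composition.

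For classical-quantum (c-q) channels, the bound at the level of the exponent is due to Dalai \cite{Dal13}. It was extended to prescribed compositions by Dalai and Winter \cite{DW17}, and to cost constraints by Vazquez-Vilar \cite{VV27}. Cheng, Hsieh, and Tomamichel \cite[Theorem~8]{CHT19} obtained the prefactor \eqref{eq:prefactor} for every c-q channel $\W$ with finite input alphabet and finite-dimensional output, at all rates strictly between the order-zero R\'enyi capacity $C_{0,\W}$ and the capacity $C_\W$. We know of no other proof of their theorem. Its main difficulty is that one constant $A$ must serve all compositions, including those in which some letters are very rare. In \cite{CHT19} this is met by proving that a saddle-point exists, is unique, and is jointly continuous in the rate and the composition, and that the associated moments are continuous up to the boundary of the simplex. Three classes of compositions are then treated separately.

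This paper gives a short proof of that theorem under the same hypotheses (Theorem~\ref{theo:main}). We deduce it from the inequality
\begin{equation}\label{eq:tradeoff}
\e^{n\Esp(R)}\,\bar\epsilon(\Cn)+\frac{\e^{nR}}{|\Cn|}\;\geq\;\frac{c}{\sqrt n},
\end{equation}
where $\bar\epsilon(\Cn)$ is the average error probability. We prove \eqref{eq:tradeoff} for constant composition codes $\Cn$ of every length and size, with one constant $c>0$ for all $R$ in a given compact subinterval of $(C_{0,\W},C_\W)$. The slope of $\Esp$ and the slack $\gamma$ enter only at the end, through the definition of the left derivative.

The proof has three steps. (i) We test each codeword against a product state, which leads to a sum of independent variables under a tilted distribution $v$ of order $\alpha$. (ii) We choose $\alpha$ by the intermediate value theorem. (iii) We bound the third moment of the summands from above and their variance from below, and apply the Berry-Esseen theorem. The simplification lies mainly in step (iii). Every atom of $v$ satisfies
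\[
v\leq\mu\qquad\text{and}\qquad p\leq v^{\alpha},
\]
where $p$ is the untilted distribution and $\mu$ is the corresponding eigenvalue of the auxiliary state. These two inequalities give moment bounds in which the composition does not appear. Hence the composition stays fixed throughout, and we need no minimax theorem, no Legendre-Fenchel transform, and no continuity in the composition. Table~\ref{table} compares the approaches.

Several ingredients are taken from earlier work. Varying the order and the auxiliary state together is the method of \cite{SGB67,Dal13,DW17}. The auxiliary state is the Augustin mean \cite{Aug78}, as in \cite{DW17,CHT19}. We construct it by a variant of the dual program of Cheng and Nakibo\u{g}lu \cite{CN24} (see also \cite[Section~2.1]{CTL25}). Step (i) is the argument of Nussbaum and Szko{\l}a \cite{NS09} and Nagaoka \cite{Nag06}. Its weighted form, and its combination with Jensen's inequality, appear in \cite[Lemma~2]{VV27}. The direct use of the Berry-Esseen theorem on a window of bounded width follows \cite[Lemma~3.4]{Nak20}. We prove what we need of each of these. The part for which we know no precedent is the uniform moment estimate, Proposition~\ref{prop:moments}.

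\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Proof & Channels & Order of the prefactor & Uniformity of Berry-Esseen constants\\
\midrule
\cite{Dal13,DW17,VV27} & c-q & $\e^{-o(n)}$ & not needed\\
\cite{AW14} & classical & $n^{-\frac12(1+|\Esp'(R)|+\gamma)}$ & continuity in $P$ and compactness\\
\cite{Nak20} & classical & $n^{-\frac12(1+|\Esp'(R,P)|)}$ & constants depend on $P$\\
\cite{CHT19} & c-q & $n^{-\frac12(1+|\Esp'(R)|+\gamma)}$ & continuity in $P$ and compactness\\
This paper & c-q & $n^{-\frac12(1+|\Esp'(R)|+\gamma)}$ & two pointwise inequalities\\
\bottomrule
\end{tabular}
\vspace{0.5em}
\caption{Sphere-packing bounds applied to codes of constant composition $P$. The bound in \cite{Nak20} is stated with the exponent $\Esp(R,P)$ of that composition.}\label{table}
\end{table}

Section~\ref{sec:notation} sets up the notation and the tilted distribution. Section~\ref{sec:main} states and proves the sphere-packing bound, and Section~\ref{sec:conclusion} concludes. Three short auxiliary proofs are given in the appendices.

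\section{Notation and Preliminaries}\label{sec:notation}

Throughout, $\W:x\mapsto W_x$ is a c-q channel from a finite alphabet $\X$ to the density operators on a Hilbert space of dimension $d<\infty$. Logarithms are natural. Powers and logarithms of a positive semi-definite operator act on its support, so $W_x^0$ is the support projection of $W_x$. We use two constants of the channel: $N:=|\X|d^2$, and the number $b\geq0$ such that $\e^{-b}$ is the smallest non-zero eigenvalue among all the $W_x$.

\subsection{Information Quantities and Error-Exponent Functions}
For a distribution $P$ on $\X$ and $s\geq0$, let
\[
E_0(s,P):=-\log\Tr\Big[\Big(\sum_xP(x)W_x^{\frac1{1+s}}\Big)^{1+s}\Big],\qquad E_0(s):=\max_PE_0(s,P).
\]
The sphere-packing exponent is
\begin{equation}\label{eq:Esp}
\Esp(R):=\sup_{s\geq0}\{E_0(s)-sR\}.
\end{equation}
Let $I(P,\W):=H(\sum_xP(x)W_x)-\sum_xP(x)H(W_x)$, where $H$ is the von Neumann entropy. The capacity is $C_\W:=\max_PI(P,\W)$. The R\'enyi capacity of order zero is
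\[
C_{0,\W}:=\max_P\min_\sigma\Big\{-\log\sum_xP(x)\Tr[W_x^0\sigma]\Big\}
=\max_P\Big\{-\log\Big\|\sum_xP(x)W_x^0\Big\|_\infty\Big\},
\]
where $\sigma$ ranges over density operators. The next two statements are known. Their proofs are in Appendix~\ref{app:prelim}.

\begin{lemm}[Properties of the Exponent]\label{lemm:Esp}
For all $s\geq0$,
\[
E_0(s)\leq\min\{s\log d,\ b+(1+s)C_{0,\W}\}.
\]
On $(C_{0,\W},C_\W)$, the function $\Esp$ is finite, strictly positive, convex, and non-increasing.
\end{lemm}

In particular, $\Esp$ has a finite left derivative on this interval. As in \cite{CHT19}, it is denoted by $\Esp'(R)$.

\begin{lemm}[Augustin Mean]\label{lemm:mean}
Fix a distribution $P$, and let $x$ range over its support. There are weights $w_x\geq P(x)$, depending continuously on $\alpha\in(0,1)$, such that
\begin{equation}\label{eq:sigma}
\sigma:=\Big(\sum_xw_xW_x^\alpha\Big)^{1/\alpha}
\end{equation}
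is a density operator and
\begin{equation}\label{eq:fixed}
w_x\Tr[W_x^\alpha\sigma^{1-\alpha}]=P(x)\qquad\text{for all }x.
\end{equation}
\end{lemm}

\subsection{Channel Coding}
A code $\Cn$ of length $n$ and size $M=|\Cn|$ consists of codewords $\mathbf{x}(1),\dots,\mathbf{x}(M)\in\X^n$ and decoding operators $\Pi_m\geq0$ with $\sum_m\Pi_m\leq\one$. We allow an inequality here so that any non-empty subset of the messages again defines a code. With $W_{\mathbf{x}}:=W_{x_1}\otimes\dots\otimes W_{x_n}$, the average error probability is
\[
\bar\epsilon(\Cn):=\frac1M\sum_{m=1}^M\Tr[W_{\mathbf{x}(m)}(\one-\Pi_m)].
\]
The \emph{composition} of a codeword is the empirical distribution of its letters. A code has \emph{constant composition} if this distribution is the same for all its codewords.

\subsection{Nussbaum-Szko{\l}a Distributions}\label{ssec:NS}
Fix $P$ and $\alpha\in(0,1)$, and take $w$ and $\sigma$ from Lemma~\ref{lemm:mean}. Choose orthonormal eigenbases, and write
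\[
W_x=\sum_i\lambda_{x,i}|e_{x,i}\rangle\langle e_{x,i}|,\qquad
\sigma=\sum_j\mu_j|f_j\rangle\langle f_j|,\qquad
u(x,i,j):=|\langle e_{x,i}|f_j\rangle|^2.
\]
Let $\Omega$ be the set of triples $\omega=(x,i,j)$ with $P(x)\lambda_{x,i}u(\omega)>0$, so that $|\Omega|\leq N$. By \eqref{eq:sigma}, the support of $\sigma$ is the span of the supports of the $W_x$ with $P(x)>0$. Hence $\mu_j>0$ on $\Omega$. Define three positive functions on $\Omega$:
\[
p(\omega):=P(x)\lambda_{x,i}\,u(\omega),\qquad
q(\omega):=P(x)\mu_j\,u(\omega),\qquad
v(\omega):=w_x\lambda_{x,i}^\alpha\mu_j^{1-\alpha}\,u(\omega).
\]
Both $p$ and $v$ are probability distributions with $x$-marginal $P$; for $v$ this is \eqref{eq:fixed}. The total mass of $q$ is at most one. Therefore the relative entropies
\[
\phi_\alpha:=\E_v\Big[\log\frac vp\Big],\qquad r_\alpha:=\E_v\Big[\log\frac vq\Big]
\]
are non-negative. They will serve as an error exponent and a rate, respectively.

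Define the log-likelihood ratio and its centered version by
\[
L:=\log\frac pq=\log\lambda_{x,i}-\log\mu_j,\qquad Z:=L-\E_v[L\mid x].
\]
Since
\begin{equation}\label{eq:tilt}
v=\frac{w_x}{P(x)}\,p^\alpha q^{1-\alpha},
\end{equation}
there are functions $g$ and $h$ of $x$ alone such that
\begin{equation}\label{eq:ratios}
\log\frac pv=(1-\alpha)Z-g(x),\qquad\log\frac qv=-\alpha Z-h(x).
\end{equation}
Taking expectations under $v$ gives $\sum_xP(x)g(x)=\phi_\alpha$ and $\sum_xP(x)h(x)=r_\alpha$.

\section{Finite Blocklength Sphere-Packing Bound}\label{sec:main}

The following two statements are Theorem~8 and Corollary~9 of \cite{CHT19}. In the second, the degree $t$ is made explicit.

\begin{theo}[Constant Composition Codes]\label{theo:main}
Let $R\in(C_{0,\W},C_\W)$ and $\gamma>0$. There are $A>0$ and $N_0\in\mathbb N$, depending only on $\W$, $R$, and $\gamma$, such that every constant composition code $\Cn$ with $n\geq N_0$ and $|\Cn|\geq\e^{nR}$ satisfies
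\[
\bar\epsilon(\Cn)\geq\frac{A}{n^{\frac12\left(1+|\Esp'(R)|+\gamma\right)}}\,\e^{-n\Esp(R)}.
\]
\end{theo}

\begin{coro}[General Codes]\label{coro:general}
Let $R\in(C_{0,\W},C_\W)$ and $t>\frac12+(|\X|-\frac12)|\Esp'(R)|$. For all sufficiently large $n$, every code with $|\Cn|\geq\e^{nR}$ satisfies $\bar\epsilon(\Cn)\geq n^{-t}\e^{-n\Esp(R)}$.
\end{coro}

Both are consequences of the inequality announced in the introduction.

\begin{theo}[Trade-off between Error and Size]\label{theo:tradeoff}
Let $C_{0,\W}<R_1\leq R_2<C_\W$. There is $c\in(0,1]$, depending only on $\W$, $R_1$, and $R_2$, such that \eqref{eq:tradeoff} holds for every $R\in[R_1,R_2]$, every $n\geq1$, and every constant composition code $\Cn$.
\end{theo}

Section~\ref{ssec:testing} reduces the problem to a sum of independent variables. Section~\ref{ssec:tilted} gives the single-letter estimates, and Section~\ref{ssec:proofs} combines them.

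\subsection{A Converse Bound from Quantum Hypothesis Testing}\label{ssec:testing}
Let $\mathbf{x}\in\X^n$ have composition $P$, and fix $\alpha\in(0,1)$. Draw $\omega_k$ from $v(\,\cdot\mid x_k)$, independently for $k=1,\dots,n$, and put
\[
Z_k:=Z(\omega_k),\qquad S:=Z_1+\dots+Z_n.
\]
The $Z_k$ are centered, and $\sum_k\E|Z_k|^\ell=n\,\E_v|Z|^\ell$ for $\ell=2,3$. The law of $S$ is the same for all words of composition $P$.

\begin{prop}[Hypothesis Testing Bound]\label{prop:testing}
For every $\alpha\in(0,1)$, every code of constant composition $P$ satisfies
\[
\e^{n\phi_\alpha}\,\bar\epsilon(\Cn)+\frac{\e^{nr_\alpha}}{|\Cn|}\geq\frac12\,\E\,\e^{-|S|}.
\]
\end{prop}

\begin{proof}
Let $F=\sum_ia_i|\xi_i\rangle\langle\xi_i|$ and $F'=\sum_ja'_j|\xi'_j\rangle\langle\xi'_j|$ be positive semi-definite operators, written in orthonormal eigenbases, and let $0\leq\Pi\leq\one$. Since $\Pi\geq\Pi^2$ and $\one-\Pi\geq(\one-\Pi)^2$,
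\begin{align*}
\Tr[F(\one-\Pi)]+\Tr[F'\Pi]
&\geq\sum_{i,j}\Big(a_i|\langle\xi_i|(\one-\Pi)|\xi'_j\rangle|^2+a'_j|\langle\xi_i|\Pi|\xi'_j\rangle|^2\Big)\\
&\geq\frac12\sum_{i,j}\min\{a_i,a'_j\}\,|\langle\xi_i|\xi'_j\rangle|^2,
\end{align*}
where the second line uses $|y|^2+|z|^2\geq\frac12|y+z|^2$.

Take $F=\e^{n\phi_\alpha}W_{\mathbf{x}(m)}$ and $F'=\e^{nr_\alpha}\sigma^{\otimes n}$ with their product eigenbases, and take $\Pi=\Pi_m$. The last sum then equals
\[
\E\min\Big\{\e^{n\phi_\alpha}\prod_k\frac{p(\omega_k)}{v(\omega_k)},\ \e^{nr_\alpha}\prod_k\frac{q(\omega_k)}{v(\omega_k)}\Big\}
=\E\min\big\{\e^{(1-\alpha)S},\e^{-\alpha S}\big\}\geq\E\,\e^{-|S|}.
\]
Here we used \eqref{eq:ratios} with $\sum_kg(x_k)=n\phi_\alpha$ and $\sum_kh(x_k)=nr_\alpha$. Now average over $m$, and note that $\sum_m\Tr[\sigma^{\otimes n}\Pi_m]\leq1$.
\end{proof}

We estimate the right-hand side in two ways. Jensen's inequality always gives
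\begin{equation}\label{eq:Jensen}
\E\,\e^{-|S|}\geq\e^{-\E|S|}\geq\e^{-\sqrt{\E S^2}}.
\end{equation}
When the variance grows linearly, the Berry-Esseen theorem gives more; see Appendix~\ref{app:local}.

\begin{lemm}[Local Lower Bound]\label{lemm:local}
For all $T,V_0>0$ there is $\kappa>0$ with the following property. If $S$ is a sum of $n\geq1$ independent centered variables $Z_k$ with $\sum_k\E Z_k^2\geq nV_0$ and $\sum_k\E|Z_k|^3\leq nT$, then $\E\,\e^{-|S|}\geq\kappa/\sqrt n$.
\end{lemm}

\subsection{Properties of the Tilted Distribution}\label{ssec:tilted}
We first relate the pair $(\phi_\alpha,r_\alpha)$ to $E_0$.

\begin{prop}[Exponent and Rate]\label{prop:curve}
Fix $P$. For $\alpha\in(0,1)$ and $s=\frac{1-\alpha}\alpha$,
\begin{equation}\label{eq:line}
\phi_\alpha+s\,r_\alpha\leq E_0(s).
\end{equation}
Moreover, $\alpha\mapsto\phi_\alpha$ is continuous on $(0,1)$ and tends to $0$ as $\alpha\uparrow1$.
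\end{prop}

\begin{proof}
Let $Q$ be the probability distribution proportional to $w$. Using \eqref{eq:tilt}, then the concavity of the logarithm, and then $\Tr\sigma=1$, we obtain
\[
\alpha\phi_\alpha+(1-\alpha)r_\alpha=\sum_xP(x)\log\frac{w_x}{P(x)}\leq\log\sum_xw_x=\alpha E_0(s,Q).
\]
This proves \eqref{eq:line}. With Lemma~\ref{lemm:Esp}, it gives $0\leq\phi_\alpha\leq s\log d$, which tends to $0$ as $\alpha\uparrow1$. Finally, \eqref{eq:tilt} yields the basis-free formula
\[
\phi_\alpha=\sum_xP(x)\log\frac{w_x}{P(x)}-(1-\alpha)\sum_xw_x\Tr\big[W_x^\alpha(\log W_x-\log\sigma)\sigma^{1-\alpha}\big].
\]
This is continuous in $\alpha$, because $w$ and $\sigma$ are continuous and the support of $\sigma$ does not depend on $\alpha$.
\end{proof}

The next proposition supplies the uniformity over compositions.

\begin{prop}[Uniform Moment Bounds]\label{prop:moments}
\leavevmode
\begin{enumerate}
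\item[(a)] There is $T\in(0,\infty)$, depending only on $\W$, such that $\E_v|Z|^3\leq T$ for all $P$ and all $\alpha\in(0,1)$.
\item[(b)] Let $\alpha_0\in(0,1)$ and $\nu>0$. There is $V_0>0$, depending only on $\W$, $\alpha_0$, and $\nu$, such that $\E_vZ^2\geq V_0$ for all $P$ and all $\alpha\in[\alpha_0,1)$ with $\phi_\alpha\geq\nu$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\omega=(x,i,j)\in\Omega$. By \eqref{eq:sigma}, we have $\mu_j^\alpha=\langle f_j|\sigma^\alpha|f_j\rangle\geq w_x\lambda_{x,i}^\alpha u(\omega)$. Multiplying by $\mu_j^{1-\alpha}$ gives
\begin{equation}\label{eq:key1}
v(\omega)\leq\mu_j.
\end{equation}
Since $w_x\geq P(x)$ and $\lambda_{x,i}^\alpha\geq\lambda_{x,i}$, we also have $v(\omega)\geq p(\omega)\mu_j^{1-\alpha}\geq p(\omega)v(\omega)^{1-\alpha}$. That is,
\begin{equation}\label{eq:key2}
p(\omega)\leq v(\omega)^\alpha.
\end{equation}
From $\e^{-b}\leq\lambda_{x,i}\leq1$, $\mu_j\leq1$, and \eqref{eq:key1}, we get
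\begin{equation}\label{eq:range}
-b\leq L\leq\log\frac1v,\qquad\text{and hence}\qquad Z\leq b+\log\frac1v.
\end{equation}

(a) Conditional centering at most doubles the $L^3$ norm. So \eqref{eq:range} and $|\Omega|\leq N$ give
\[
\E_v|Z|^3\leq8\,\E_v|L|^3\leq8N\sup_{0<y\leq1}y\Big(b+\log\frac1y\Big)^3=:T.
\]

(b) Take the expectation of the first identity in \eqref{eq:ratios} under $p$. Relative entropy is non-negative, so
\[
0\leq\E_p\Big[\log\frac pv\Big]=(1-\alpha)\,\E_pZ-\phi_\alpha.
\]
Thus $\E_pZ\geq\nu$, and some $\omega\in\Omega$ satisfies $p(\omega)Z(\omega)\geq\nu/N$. For this $\omega$ we have $Z(\omega)\geq\nu/N$. By \eqref{eq:key2} and \eqref{eq:range}, we also have
\[
v(\omega)^{\alpha_0}\Big(b+\log\frac1{v(\omega)}\Big)\geq\frac\nu N.
\]
Since $y^{\alpha_0}(b+\log\frac1y)\to0$ as $y\downarrow0$, this forces $v(\omega)\geq\tau$ for some $\tau>0$ depending only on $\alpha_0$, $b$, and $\nu/N$. Hence $\E_vZ^2\geq\tau(\nu/N)^2=:V_0$.
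\end{proof}

\subsection{Proofs of Theorems \ref{theo:main} and \ref{theo:tradeoff} and Corollary \ref{coro:general}}\label{ssec:proofs}

\begin{proof}[Proof of Theorem~\ref{theo:tradeoff}]
Since $R_1>C_{0,\W}$, Lemma~\ref{lemm:Esp} provides $s_0>0$ with $R_0:=E_0(s_0)/s_0<R_1$. Define the positive constants
\[
\alpha_0:=\frac1{1+s_0},\qquad\nu:=\frac12\Esp(R_2),\qquad\eta:=\min\{\nu,R_1-R_0\}.
\]
Take $T$ and $V_0$ from Proposition~\ref{prop:moments}, and then $\kappa$ from Lemma~\ref{lemm:local}. All of these depend only on $\W$, $R_1$, and $R_2$.

Now fix $R\in[R_1,R_2]$ and a code of constant composition $P$. We have $\Esp(R)\geq2\nu$, and \eqref{eq:line} gives $r_{\alpha_0}\leq R_0\leq R-\eta$.

Suppose first that $\phi_{\alpha_0}<\nu$. Then $\phi_{\alpha_0}\leq\Esp(R)-\eta$. Apply Proposition~\ref{prop:testing} at $\alpha_0$, and use \eqref{eq:Jensen} with $\E S^2\leq nT^{2/3}$. The left-hand side of \eqref{eq:tradeoff} is then at least
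\[
\tfrac12\exp\big\{n\eta-T^{1/3}\sqrt n\big\}\geq\tfrac12\exp\big\{-T^{2/3}/(4\eta)\big\}=:c_1.
\]

Suppose next that $\phi_{\alpha_0}\geq\nu$. We claim that some $\alpha\in[\alpha_0,1)$ satisfies
\[
\nu\leq\phi_\alpha\leq\Esp(R)\qquad\text{and}\qquad r_\alpha\leq R.
\]
If $\phi_{\alpha_0}\leq\Esp(R)$, take $\alpha=\alpha_0$. Otherwise, Proposition~\ref{prop:curve} and the intermediate value theorem give $\alpha\in(\alpha_0,1)$ with $\phi_\alpha=\Esp(R)$. For $s=\frac{1-\alpha}{\alpha}$, Eqs.~\eqref{eq:line} and \eqref{eq:Esp} then give $s\,r_\alpha\leq E_0(s)-\Esp(R)\leq sR$, which proves the claim.

At this order, Proposition~\ref{prop:moments} verifies both hypotheses of Lemma~\ref{lemm:local}. By Proposition~\ref{prop:testing}, the left-hand side of \eqref{eq:tradeoff} is therefore at least $\kappa/(2\sqrt n)$. The theorem follows with $c:=\min\{c_1,\kappa/2\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main} and Corollary~\ref{coro:general}]
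Fix $R_1\in(C_{0,\W},R)$, and let $c$ be the constant of Theorem~\ref{theo:tradeoff} for the interval $[R_1,R]$. Let $\Cn$ be a code of size $M\geq\e^{nR}$ in which $K$ distinct compositions occur, so that $K\leq(n+1)^{|\X|-1}$. Put
\[
\delta:=\frac1n\log\frac{2K\sqrt n}{c}>0.
\]
As $n\to\infty$, $\delta$ tends to $0$ uniformly over codes. Hence there is $N_0=N_0(\W,R,\gamma)$ such that, for $n\geq N_0$, we have $R-\delta\geq R_1$ and, by the definition of the left derivative,
\begin{equation}\label{eq:slope}
\Esp(R-\delta)\leq\Esp(R)+\big(|\Esp'(R)|+\gamma\big)\delta.
\end{equation}

Apply Theorem~\ref{theo:tradeoff} at rate $R-\delta$ to each of the $K$ constant composition subcodes, and average with weights proportional to their sizes. This gives
\[
\e^{n\Esp(R-\delta)}\,\bar\epsilon(\Cn)\geq\frac c{\sqrt n}-\frac{K\e^{n(R-\delta)}}M\geq\frac c{2\sqrt n}.
\]
Together with \eqref{eq:slope}, we obtain
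\[
\bar\epsilon(\Cn)\geq\frac c{2\sqrt n}\Big(\frac c{2K\sqrt n}\Big)^{|\Esp'(R)|+\gamma}\e^{-n\Esp(R)}.
\]
For $K=1$, this is Theorem~\ref{theo:main} with $A=(c/2)^{1+|\Esp'(R)|+\gamma}$. For Corollary~\ref{coro:general}, use $K\leq(n+1)^{|\X|-1}$ and choose $\gamma$ so small that $\frac12+(|\X|-\frac12)(|\Esp'(R)|+\gamma)<t$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

For c-q channels with finite input alphabet and finite-dimensional output, we have reproved the refined sphere-packing bound of \cite{CHT19} and its corollary for general codes, over the whole range $C_{0,\W}<R<C_\W$. The constants are uniform over compositions because the equations defining the Augustin mean control the tilted distribution atom by atom, however rare a letter may be. Theorem~\ref{theo:tradeoff} contains no slack parameter, so the $\gamma$ in Theorem~\ref{theo:main} comes only from the linearization \eqref{eq:slope}. We have not addressed whether it can always be removed. Nor have we revisited the separate results of \cite{CHT19} on symmetric channels and on the weak sphere-packing exponent.

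\appendix

\section{A Local Lower Bound}\label{app:local}

We use the Berry-Esseen theorem in the following form. Let $S$ be a sum of independent centered variables $Z_1,\dots,Z_n$ with finite third moments and $\E S^2>0$, and let $\Phi$ be the standard normal distribution function. Then
\[
\sup_{y\in\mathbb R}\Big|\Pr\big\{S\leq y\sqrt{\E S^2}\big\}-\Phi(y)\Big|\leq\frac{\sum_k\E|Z_k|^3}{(\E S^2)^{3/2}}.
\]
By \cite{She10}, this holds even with an extra factor $0.56$ on the right.

\begin{proof}[Proof of Lemma~\ref{lemm:local}]
Put $V:=\frac1n\E S^2$, so that $V_0\leq V\leq T^{2/3}$, and let $a:=3+6T/V_0$. If $\sqrt{nV}\leq a$, then \eqref{eq:Jensen} gives $\E\,\e^{-|S|}\geq\e^{-a}$. Otherwise $a/\sqrt{nV}<1$. The standard normal density exceeds $\frac16$ on $[-1,1]$, so the Berry-Esseen theorem gives
\[
\Pr\{|S|\leq a\}\geq\frac1{\sqrt{nV}}\Big(\frac a3-\frac{2T}V\Big)\geq\frac1{\sqrt{nV}}\geq\frac{T^{-1/3}}{\sqrt n}.
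\]
In both cases the claim holds with $\kappa:=\e^{-a}\min\{1,T^{-1/3}\}$.
\end{proof}

\section{Proofs of Lemmas \ref{lemm:Esp} and \ref{lemm:mean}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lemm:Esp}]
Let $B_s:=\sum_xP(x)W_x^{1/(1+s)}$. Since $\Tr B_s\geq1$, convexity of $y\mapsto y^{1+s}$ gives $\Tr B_s^{1+s}\geq d^{-s}$. Since $B_s\geq\e^{-b/(1+s)}\sum_xP(x)W_x^0$, we also have
\[
\Tr B_s^{1+s}\geq\|B_s\|_\infty^{1+s}\geq\e^{-b-(1+s)C_{0,\W}}.
\]
These are the two bounds on $E_0(s)$. The second gives $\Esp(R)\leq b+C_{0,\W}$ for $R\geq C_{0,\W}$. As a supremum of non-increasing affine functions, $\Esp$ is convex and non-increasing.

Finally, $E_0(0,P)=0$. The support of $B_s$ does not depend on $s$, so we may differentiate:
\[
\frac{\partial E_0}{\partial s}(0,P)=-\Tr[B_0\log B_0]+\sum_xP(x)\Tr[W_x\log W_x]=I(P,\W).
\]
If $R<C_\W$, then $E_0(s,P)-sR>0$ for a capacity-achieving $P$ and small $s>0$. Hence $\Esp(R)>0$.
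\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemm:mean}]
For a vector $w$ of positive weights, let $\sigma(w)$ be given by \eqref{eq:sigma}, and set
\[
G(w):=\alpha\Tr\sigma(w)-\sum_xP(x)\log w_x.
\]
In terms of the Schatten norm, $\Tr\sigma(w)=\|\sum_xw_xW_x^\alpha\|_{1/\alpha}^{1/\alpha}$. This is convex in $w$, so $G$ is strictly convex. Monotonicity of the norm on positive operators gives $\Tr\sigma(w)\geq w_x^{1/\alpha}$ for each $x$. Therefore
\[
G(w)\geq\sum_xP(x)\big(\alpha w_x^{1/\alpha}-\log w_x\big),
\]
which tends to $+\infty$ when some weight tends to $0$ or $\infty$. Thus the differentiable function $G$ has exactly one stationary point. Since
\[
\frac{\partial G}{\partial w_x}=\Tr[W_x^\alpha\sigma(w)^{1-\alpha}]-\frac{P(x)}{w_x},
\]
this point is the unique positive solution of \eqref{eq:fixed}.

Summing \eqref{eq:fixed} over $x$ gives $\Tr\sigma=1$, and hence $w_x\leq1$. H\"older's inequality gives $\Tr[W_x^\alpha\sigma^{1-\alpha}]\leq1$, and hence $w_x\geq P(x)$. So for every $\alpha$ the solution lies in the compact box $\prod_x[P(x),1]$. If $\alpha_k\to\alpha\in(0,1)$, every limit point of the corresponding solutions solves \eqref{eq:fixed} at order $\alpha$. By uniqueness, the solution is continuous in $\alpha$.
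\end{proof}

\end{document}
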